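# EXACT VARIANCE ASYMPTOTICS FOR PERIODIC KERNEL QUADRATURE: CAVALIERI ESTIMATION ON PERTURBED GRIDS WITH DROPOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soto bounded the variance of randomly shifted kernel quadrature on the $d$-dimensional torus, for integrands whose Fourier decay exponent $s>d/2$ does not exceed the Sobolev order $r$ of the kernel. We obtain asymptotic equalities in place of this bound, for a class of kernels containing the standard periodic Matérn and Wendland kernels. The main result concerns a grid of step $t$ whose points may be lost independently and undergo i.i.d. displacements that have a density and length at most $\lambda t/2$, with $\lambda<1$. For every square-integrable integrand, the variance is a lattice term plus a term with a continuous spectral density, and the errors in the coefficients do not depend on the integrand. It follows that the exact order for decay exponent $s$ is $t^{\min(2s,4r+d)}$, with an extra logarithm when the two exponents coincide. No nonconstant integrand does better than $t^{4r+d}$. For $d/2<s<2r$ we also find the limiting constant for locally convergent designs under moment conditions, with no independence assumption.

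Keywords: Cavalieri volume estimation, dropouts, kernel quadrature, perturbed grids, saturation, variance asymptotics.

## INTRODUCTION

The quantity to be estimated is the integral

$$V(f)=\int_{[0,1]^d}f(x)\,dx \tag{1}$$

of a real square-integrable function, extended periodically, from its values at finitely many randomly shifted points. In Cavalieri estimation, $f$ records the sizes of parallel sections of an object and $V(f)$ is its volume.

For equidistant sections, the asymptotic variance is known together with its constants (García-Fiñana and Cruz-Orive, 2004; Janacek and Jirak, 2019). If sections are misplaced or lost, equal weights inflate the variance (Ziegel *et al.*, 2010). On the line, Newton–Cotes weights repair this. Stehr and Kiderlen (2020a;b) found their asymptotic variance, including dropouts, for piecewise smooth integrands of integer order.

To handle fractional smoothness and all dimensions, Soto (2025) used normalized kernel weights. His Theorem 4.3 considers a kernel of Sobolev order $r$ and a design with fill distance $h$ and mesh ratio $\rho$. If $\hat f$ decays with exponent $s$, it gives

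$$\operatorname{var}\hat V(f)\le C h^{2s}\rho^{2(r-s)},\qquad d/2<s\le r. \tag{2}$$

On a perturbed grid of step $t$ this is $O(t^{2s})$. The bound is one-sided and its constant is unspecified. It loses a factor $(\log(1/t))^{2r/d}$ under dropouts, and for $d\ge2$ it does not apply to the indicator of a cube.

Related work on kernels mostly concerns orders of convergence. Kanagawa *et al.* (2020) treat overestimated smoothness. The doubling argument of Schaback (1999) exploits smoothness up to $2r$; see Hangelbroek *et al.* (2026) for extensions, and Wenzel (2026) for inverse and saturation theorems in kernel approximation. Krieg and Sonnleitner (2024) replaced the fill distance by moments of the distance to the design. Rates for random nodes are given by Mahsereci and Karvonen (2026) and Bandoni *et al.* (2026), and exact constants for regular one-dimensional designs by Ritter (2000). We know of no asymptotic variance formula for kernel weights on disordered designs in general dimension.

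Theorem 4.3 below gives such a formula for perturbed grids with dropouts, assuming that the displacements have a density. It holds for every $f\in L^2$. It yields the exact order and constant for every decay exponent $s>d/2$, and shows that saturation occurs at $s=2r+d/2$. Theorem 4.2 identifies the constant for general locally convergent designs when $d/2<s<2r$, under moment conditions that allow $\rho\to\infty$. Both theorems require condition (5) on the kernel. This is stronger than the norm equivalence behind Eq. (2), but holds for both kernel families named by Soto, with the standard embedding of the torus.

Several ideas are borrowed. The splitting into a lattice term and a continuous term is classical for equal weights, and spectral densities vanishing to high order are known for moment-preserving constructions (Lotz and Klatt, 2026). Localization of kernel bases and its use in quadrature go back to Hangelbroek *et al.* (2010) and Fuselier *et al.* (2014). We obtain localization by the modulation method, as in Gröchenig and Klotz (2010). Computing a variance from the effect of one site follows Efron and Stein (1981) and work on random conductances (Gloria and Otto, 2011; Biskup *et al.*, 2014).

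## PRELIMINARIES AND BASIC NOTATION

Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e_\xi(x)=e^{2\pi i\xi\cdot x}$, $\hat f(k)=\int_{\mathbb T^d}fe_{-k}$ and $\langle x\rangle=1+|x|$. Let $B_R$ be the open ball of radius $R$ about the origin. The kernel order $r>d/2$, denoted $s'$ by Soto, is a fixed real number.

A *design* is a nonempty finite subset of $\mathbb T^d$, deterministic or random. We consider designs $X_t$ indexed by scales $t\in(0,1]$ tending to zero. If $U$ is uniform on $\mathbb T^d$ and independent of $X_t$, then

$$\Xi_t=t^{-1}(X_t+U+\mathbb Z^d)$$

is a stationary point process on $\mathbb R^d$. For a closed set $Y\subset\mathbb R^d$ we use two local measures:

- Local fill distance: $h_Y(R)=1+\sup_{|x|\le R}\operatorname{dist}(x,Y)$, with $h_Y=h_Y(\infty)$.
- Local separation: $q_Y(y)=\min\{1,\operatorname{dist}(y,Y\setminus\{y\})\}$.

The family $(X_t)$ is *admissible* if

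$$\sup_t\mathbb E\operatorname{dist}(0,\Xi_t)^n<\infty\ \ \text{for all }n,\qquad \sup_t\mathbb E\Big(\sum_{y\in\Xi_t\cap[0,1]^d}q_{\Xi_t}(y)^{d/2-r}\Big)^3<\infty. \tag{3}$$

The second condition makes $(\Xi_t)$ tight and its limits in distribution simple. These limits inherit the first condition by Fatou's lemma.

Suppose that each moment of $\operatorname{dist}(j,Y)$ is bounded over $j\in\mathbb Z^d$. Bounding a maximum by a sum gives $\mathbb Eh_Y(R)^n\le C_nR^d$. Applying this with a larger $n$ and using Jensen's inequality, we get

$$\mathbb E\,h_Y(R)^n\le C_{n,\delta}R^\delta\qquad(R\ge1,\ n\ge1,\ \delta>0). \tag{4}$$

In particular $\mathbb Eh_{\Xi_t}^n\le C_{n,\delta}t^{-\delta}$, by periodicity. We call $Y$ *tempered* if $h_Y(R)=O(R^\delta)$ for every $\delta>0$. Under Eq. (4) this holds almost surely, by the Borel–Cantelli lemma.

**Example 1** (Bounded mesh ratio). *Designs with bounded mesh ratio are admissible, with $t$ the fill distance.*

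**Example 2** (Perturbed grid with dropouts). *Fix $0<\lambda<1$ and $0<p\le1$. Let $\omega_j=(E_j,\varepsilon_j)$, $j\in\mathbb Z^d$, be i.i.d. Here $E_j$ has a Lebesgue density and $|E_j|\le\lambda/2$, while $\varepsilon_j$ is an independent Bernoulli variable with mean $p$. For $t=1/m$ with $m\in\mathbb N$, let*

$$X_t=\{t(j+E_j)\bmod1:\ j\in\mathbb Z^d\cap(-m/2,m/2]^d,\ \varepsilon_j=1\},$$

*conditioned to be nonempty. The points of $\Xi_t$ are at least $1-\lambda$ apart, and a given ball of radius $R$ is empty with probability at most $Ce^{-cR^d}$. Hence the family is admissible. For $p=1$ this is Soto's perturbed grid with absolutely continuous errors.*

## SMOOTHNESS ASSUMPTIONS AND PERIODIC KERNELS

We use kernels $\psi(x-y)$, where $\psi$ is real, even and continuous on $\mathbb T^d$ and all $\hat\psi(k)$ are positive. Multiplying $\psi$ by a positive constant will not change the estimator. We assume that, after such a normalization,

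$$|k|^{2r}\hat\psi(k)=1+\hat g_0(k)\quad(k\ne0),\qquad \|g_0(\cdot+z)-g_0\|_{L^1}\le C|z|^\beta, \tag{5}$$

for some $g_0\in L^1(\mathbb T^d)$ and $0<\beta<1$. For $k\ne0$ put

$$\theta(k)=\big(|k|^{2r}\hat\psi(k)\big)^{-1}.$$

We may take $\hat g_0(0)=0$. Wiener's lemma then gives $\theta=1+\hat g$ with $g\in L^1$. In particular $\theta(k)\to1$. Since $g=-g_0-g*g_0$, the function $g$ also satisfies the inequality in Eq. (5).

Let $A$ be the Fourier multiplier $|\xi|^{2r}$ and let $\alpha=2r-d>0$. The operator $A$ has a fundamental solution $\Phi$ equal to a nonzero multiple of $|x|^\alpha$, or of $|x|^\alpha\log|x|$ if $\alpha$ is an even integer (Wendland, 2004, Theorems 8.16 and 8.17).

**Example 3** (Matérn and Wendland kernels). *Let $\iota(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$ and $\psi(x)=\phi(|\iota(x)-\iota(0)|)$. Here $\phi$ is a Matérn or Wendland function on $\mathbb R^{d'}$, $d'\ge2d$, with any length scale and Sobolev order $r+(d'-d)/2$. Then Eq. (5) holds with $\beta=1/4$.*

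Indeed, the native space is $H^r(\mathbb T^d)$ (Fuselier and Wright, 2012, Theorem 5), so $\hat\psi>0$. Near the origin, the expansion of $\phi$ writes $\psi$ as a smooth function, plus $c\Phi$ with $c\ne0$, plus a remainder whose derivatives of order $n$ are $O(|x|^{\alpha+1-n})$. A dyadic decomposition puts this remainder locally in the Besov space $B^{2r+1}_{1,\infty}$.

Away from the origin, the Matérn kernel is smooth. For the Wendland kernel, $2r$ is an integer and $\phi$ vanishes to order at least $2r$ at the end of its support. The derivatives of $\psi$ of order $2r$ therefore lie in $BV\cap L^\infty\subset H^{1/4}$ there.

Finally, $\Psi=\sum_{k\ne0}|k|^{-2r}e_k$ is smooth off the origin, and $\Psi-\Phi$ is smooth near it. Thus $g_0=A(\psi/c-\Psi)$ belongs to $B^{1/4}_{1,\infty}$, which is Eq. (5).

We next study Green operators of $A$ with zeros prescribed on a set. Write $H^{\pm r}=H^{\pm r}(\mathbb R^d)$ and $H^r_Y=\{v\in H^r:v|_Y=0\}$. Fix a smooth, compactly supported partition of unity $\chi_j=\chi_0(\cdot-j)$, $j\in\mathbb Z^d$. Fix also $\tilde\chi\in C_c^\infty$ equal to one on $[-2,2]^d$, and set

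$$|v|^\pm_x=\|\tilde\chi(\cdot-x)v\|_{H^{\pm r}},\qquad \|v\|_\pm=\sup_x|v|^\pm_x.$$

Let $\mathcal U^\pm$ be the spaces on which these norms are finite. Constants $C$ and exponents $N$ may change from line to line. Fix $0<\kappa<\min(1,\alpha)$.

**Lemma 3.1.** *Suppose $h=h_Y<\infty$. For every $F\in H^{-r}$ there is a unique $G_YF\in H^r_Y$ such that $AG_YF-F$ annihilates $H^r_Y$. Moreover,*

$$\|\chi_iA\chi_j\|_{H^r\to H^{-r}}\le C\langle i-j\rangle^{-d-\kappa},\qquad \|\chi_iG_Y\chi_j\|_{H^{-r}\to H^r}\le Ch^N\langle i-j\rangle^{-d-\kappa}. \tag{6}$$

*Proof.* We first verify the familiar inequality $\|v\|_2\le Ch^r\|A^{1/2}v\|_2$ on $H^r_Y$. By scaling, assume that each cube $Q$ of a tiling with side 2 contains a zero of $v$. Split $v=v_0+v_1$, where $\hat v_0=1_{B_a}\hat v$ and $a<1$. On $Q$ we have $|v|\le C\sup_Q|\nabla v_0|+2\sup_Q|v_1|$. Since $\sum_Q\sup_Q|w|^2\le C\|w\|^2_{H^r}$ for all $w\in H^r$,

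$$\|v\|_2\le Ca\|v\|_2+Ca^{-r}\|A^{1/2}v\|_2.$$

Taking $a$ small proves the inequality. By Lax–Milgram, $G_Y$ exists and has norm at most $Ch^{2r}$.

For $P=A$ or $P=G_Y$, put $P^\eta=e_{-\eta}Pe_\eta$. Then $\|P^\eta\|\le C\langle\eta\rangle^{2r}\|P\|$. The symbol of $A^\eta$ is $|\xi+\eta|^{2r}$, so $\eta\mapsto A^\eta$ is of class $C^{d,\kappa}$ in operator norm on $|\eta|\le1$.

Multiplication by $e_\eta$ preserves $H^r_Y$, so $G_Y^\eta$ is the Green operator of $A^\eta$ on this fixed space. Differentiating the inverse bounds its $C^{d,\kappa}$ norm by $Ch^N$. Hence, for all $\eta$, the operator $P^\eta$ differs from its Taylor polynomial of degree $d$ at zero by at most $Ch^N|\eta|^{d+\kappa}\langle\eta\rangle^{2r}$. The factor $h^N$ is absent for $P=A$.

Take an even $\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to one on $1/2\le|z|\le2$. Let $R=|i-j|$ be large and $\phi_R=\phi(\cdot/R)$. Comparing Schwartz kernels gives

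$$\chi_iP\chi_j=\int\hat\phi_R(\eta)\,\chi_iP^\eta\chi_j\,d\eta.$$

All moments of $\hat\phi_R$ vanish, so the Taylor polynomial contributes nothing. The remainder gives Eq. (6). □

Through $P=\sum_jP\chi_j$, we obtain bounded extensions $A:\mathcal U^+\to\mathcal U^-$ and $G_Y:\mathcal U^-\to\mathcal U^+$. The latter has norm at most $Ch^N$, and $Ae_\xi=|\xi|^{2r}e_\xi$.

Call a distribution *$Y$-null* if it annihilates all compactly supported elements of $H^r_Y$. Summation over $j$ gives three properties:

- (a) $G_YF$ vanishes on $Y$, and $AG_YF-F$ is $Y$-null.
- (b) $G_YAv=v$ if $v\in\mathcal U^+$ vanishes on $Y$.
- (c) $G_YF=0$ if $F\in\mathcal U^-$ is $Y$-null.

**Lemma 3.2.** *Let $R\ge1$.*

*(i) If $h_Y\le h$, and $F\in\mathcal U^-$ and $v\in\mathcal U^+$ vanish on $B_R$, then*
$$|G_Y(F+Av)|_0^+\le Ch^NR^{-\kappa}(\|F\|_-+\|v\|_+).$$

*(ii) If $h_Y,h_{Y'}\le h$ and $Y\cap B_R=Y'\cap B_R$, then for all $F\in\mathcal U^-$,*
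$$|G_YF-G_{Y'}F|_0^+\le Ch^NR^{-\kappa}\|F\|_-.$$

*(iii) Let $Y$ be tempered and $Y^R=Y\cup B_R^c$. Then $G_YF:=\lim_{R\to\infty}G_{Y^R}F$ exists locally in $H^r$, and*

$$|G_YF-G_{Y^R}F|_0^+\le C\|F\|_-\sum_{n\ge0}h_Y(2^{n+1}R)^N(2^nR)^{-\kappa}. \tag{7}$$

*This definition extends the previous one, is translation covariant, and retains (a) and (b). Also, $|G_YF|_x^+\le C_{Y,\delta}\langle x\rangle^\delta\|F\|_-$ for all $\delta>0$.*

*Proof.* (i) The convolution of $\langle j\rangle^{-d-\kappa}$ with itself is $O(\langle j\rangle^{-d-\kappa})$. Thus both $G_Y$ and $G_YA$ have the decay in Eq. (6), and it remains to sum over $|j|\ge R-C$.

(ii) We may assume $R$ large. Put $w=G_YF-G_{Y'}F$ and $\zeta=\sum_{|j|\le R/2}\chi_j$. Then $\zeta w$ vanishes on $Y$ and $\zeta Aw$ is $Y$-null. By (b) and (c),

$$\zeta w=G_Y(A\zeta w-\zeta Aw)=G_Y\big((1-\zeta)Aw-A(1-\zeta)w\big).$$

Now apply (i) with radius $R/3$.

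(iii) We have $h_{Y^R}\le h_Y(R)$. Applying (ii) to radii between $R$ and $2R$ and telescoping proves convergence and Eq. (7). Part (ii) also shows that the centre of the balls is immaterial, and that the two definitions agree when $h_Y<\infty$.

Use Eq. (7) with radius one and centre $x$. This gives the growth bound, for $Y$ and uniformly for all $Y^R$. Property (a) then passes to the limit by Eq. (6) and dominated convergence. For (b), write $G_{Y^R}Av=\zeta v+G_{Y^R}A(1-\zeta)v$ and use (i). □

If $Y$ satisfies Eq. (4), the sum in Eq. (7) is $O(R^{-\kappa/2})$ in every $L^n(\mathbb P)$. In particular, $\sup_{\|F\|_-\le1}|G_YF|^+_0$ has moments of all orders, bounded in terms of the constants in Eq. (4).

The function $G_Y(x,x')=(G_Y\delta_{x'})(x)$ is real, continuous and symmetric. For $x\notin Y$,

$$G_{Y\cup\{x\}}F=G_YF-\frac{(G_YF)(x)}{G_Y(x,x)}\,G_Y(\cdot,x). \tag{8}$$

For $Y^R$ this is orthogonal projection onto a hyperplane, and $G_{Y^R}(x,x)$ is the supremum of $|v(x)|^2/\|A^{1/2}v\|_2^2$ over $H^r_{Y^R}$. Testing with a bump gives a positive lower bound that depends only on a lower bound for $\operatorname{dist}(x,Y^R)$. Both facts pass to the limit.

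We now return to $\psi$. On $t^{-1}\mathbb Z^d$-periodic distributions, define

$$A_t1=0,\qquad A_te_{tk}=\theta(k)|tk|^{2r}e_{tk}\quad(k\ne0).$$

Let $Y\neq\emptyset$ and $F\in\mathcal U^-$ be periodic. Define $G^t_YF$ as the periodic $v\in\mathcal U^+$ that vanishes on $Y$ and makes $A_tv-F$ $Y$-null.

On $\mathbb T^d$, the form $\sum_{k\ne0}|\hat v(k)|^2/\hat\psi(k)$ is uniformly coercive in $H^r$ on functions having a zero. By rescaling, $G^t_YF$ exists, is unique, and satisfies $\|G^t_YF\|_+\le Ct^{-N}\|F\|_-$. Eq. (8) and the lower bound on the diagonal also hold for $G^t_Y$, uniformly in $t$, with $x$ and $\delta_x$ periodized.

**Lemma 3.3.** *Let $\gamma=\beta/4$. For periodic $v$, $F$ and $Y\ne\emptyset$,*

$$\|(A_t-A)v\|_-\le Ct^\gamma\|v\|_+,\qquad \|G_Y^tF-G_YF\|_+\le Ch_Y^Nt^\gamma\|F\|_-.$$

*Proof.* We have $(A_t-A)v=A\int_{\mathbb T^d}g(y)v(\cdot-y/t)\,dy$. Let $g_M$ be the Fejér mean of $g$ of order $M=\lceil t^{-1/4}\rceil$. Since $\|g-g_M\|_1\le CM^{-\beta}$, the part $g-g_M$ contributes at most $Ct^\gamma\|v\|_+$.

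The part $g_M$ contributes a trigonometric polynomial bounded by $CM^d(tM)^{2r}\|v\|_\infty\le Ct^r\|v\|_+$. This proves the first inequality.

For $v=G^t_YF$, properties (b) and (c) give $v=G_YF-G_Y(A_t-A)v$. Hence

$$\|v-G_YF\|_+\le\tau\|v\|_+,\qquad \tau=Ch_Y^Nt^\gamma.$$

If $\tau\le1/2$, then $\|v\|_+\le2\|G_YF\|_+$. Otherwise $t^{-1}$ is bounded by a constant times a power of $h_Y$, and we use $\|v\|_+\le Ct^{-N}\|F\|_-$. In both cases $\|v\|_+\le Ch_Y^N\|F\|_-$, with a larger $N$. □

The lower bounds on perturbed grids rest on the next lemma. It says that moving a single point has an effect at every frequency.

**Lemma 3.4.** *Let $Y$ be tempered with $\inf_{y\in Y}q_Y(y)>0$, and let $\Omega$ be a connected component of $\mathbb R^d\setminus Y$. For every $\xi\in\mathbb R^d$, the function*

$$x\mapsto\frac{(G_Y1)(x)\,(G_Ye_\xi)(x)}{G_Y(x,x)}$$

*is real analytic and nonconstant on $\Omega$.*

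*Proof.* Let $F=e_\xi$ or $F=\delta_{x'}$. By (a),

$$AG_YF=F-\sum_{y\in Y}c_y\delta_y.$$

Testing with bumps shows that $c_y=O(\langle y\rangle^\delta)$ for all $\delta>0$, uniformly in $x'$.

For multi-indices with $|\nu|>2r+1$ we have $|\partial^\nu\Phi(x)|\le C^{|\nu|}\nu!\,|x|^{\alpha-|\nu|}$, which is $O(|x|^{-d-1})$ at infinity. Also $\partial^\nu\Phi*Aw=\partial^\nu w$ for compactly supported $w\in H^r$. By Eq. (6) and the growth bound, we may sum this identity over $w=\chi_jG_YF$. The result is

$$\partial^\nu G_YF=\partial^\nu\Phi*F-\sum_{y\in Y}c_y\,\partial^\nu\Phi(\cdot-y). \tag{9}$$

Since $\partial^\nu\Phi*e_\xi$ is a multiple of $e_\xi$, the function $G_Ye_\xi$ is analytic off $Y$. Likewise, $G_Ye_\xi+c_y\Phi(\cdot-y)$ is analytic near $y$.

Put $L_Y(x,x')=G_Y(x,x')-\Phi(x-x')$. By Eq. (9) and symmetry,

$$|\partial_x^\nu L_Y|+|\partial_{x'}^\nu L_Y|\le C^{|\nu|+1}\nu!$$

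locally uniformly for $x,x'\notin Y$; the low orders follow by interpolation. Such uniform estimates in each variable separately imply joint analyticity (Browder, 1961). As $G_Y(x,x)=L_Y(x,x)>0$, the quotient is analytic.

Write $u=G_Y1$ and $v=G_Ye_\xi$, and suppose that $u(x)v(x)=c\,G_Y(x,x)$ on $\Omega$.

First let $d=1$ and $r\in\mathbb N$. Then $A$ is a multiple of $d^{2r}/dx^{2r}$. On $\Omega$, the function $u$ is a polynomial of exact degree $2r$, and $L_Y$ has degree at most $2r-1$ in each variable. Thus $G_Y(x,x)$ has degree at most $4r-2$. But $uv$ has degree $4r$ if $\xi=0$, and is not a polynomial if $\xi\ne0$. This is a contradiction.

In all other cases, take $y\in\partial\Omega$ and put $\varphi(x)=\Phi(x-y)$. We claim that *no function analytic near $y$ is asymptotic to a nonzero multiple of $\varphi$ as $x\to y$ in $\Omega$.* Restriction to a ray would force $\alpha$ to be an odd integer. For $d=1$ this is the case already treated. For $d\ge2$, the opposite ray would give the wrong sign.

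Near $y$ we have $u=u_0-c_1\varphi$ and $v=v_0-c_2\varphi$, where $u_0$ and $v_0$ are analytic and vanish at $y$. Hence $uv=u_0v_0+o(\varphi)$. With $L=L_{Y\setminus\{y\}}$, Eq. (8) gives

$$G_Y(x,x)=L(x,x)-\frac{(L(x,y)+\varphi(x))^2}{L(y,y)}=L_0(x)-2\varphi(x)+o(\varphi(x)),$$

where $L_0$ is analytic near $y$. Therefore $u_0v_0-cL_0=(-2c+o(1))\varphi$, and the claim forces $c=0$.

Consequently $u$ or $v$ vanishes identically on $\Omega$. By the claim again, its coefficient $c_y$ is zero at each boundary point of $\Omega$. It is thus analytic across these points, and by repetition it vanishes on $\mathbb R^d$. This contradicts (a), which gives $Au=1$ and $Av=e_\xi$ off $Y$. □

## PERIODIC KERNEL-BASED ESTIMATORS AND THEIR EXACT VARIANCE

For a design $X=X_t$, let $\mathbf K=(\psi(x-x'))_{x,x'\in X}$. Soto's estimator is

$$\hat V(f)=\sum_{x\in X}w_xf(x+U),\qquad \mathbf w=\frac{\mathbf K^{-1}\mathbf 1}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.$$

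Put $\mu=\sum_xw_x\delta_x$. Eq. (5) is assumed throughout this section.

**Proposition 4.1.** *For $f\in L^2(\mathbb T^d)$, the estimator is unbiased given $X$, and*

$$\operatorname{var}\hat V(f)=\sum_{k\ne0}|\hat f(k)|^2\,\mathbb E|\hat\mu(k)|^2. \tag{10}$$

*If $Y=t^{-1}(X+\mathbb Z^d)$ and $u=G_Y^t1$, then*

$$1-A_tu=\sum_{y\in Y}t^{-d}w_{ty}\,\delta_y,\qquad \hat\mu(k)=-\theta(k)|tk|^{2r}\,t^d\!\int_{[0,1/t]^d}u\,e_{-tk}\quad(k\ne0). \tag{11}$$

*Proof.* As a function of $U$, the estimator has Fourier coefficients $\hat f(k)\hat\mu(-k)$, and $\hat\mu(0)=1$. This gives unbiasedness and, by Parseval's identity, Eq. (10).

By the definition of $\mathbf w$, the function $\psi*\mu$ takes a constant value $c$ on $X$. Thus $t^{-2r}(c-(\psi*\mu)(t\,\cdot))$ vanishes on $Y$. Comparing Fourier coefficients shows that it satisfies Eq. (11), so it equals $G_Y^t1$. □

We first treat general designs. The spectral measure $\Lambda$ of a real stationary field $u$ is defined by $\mathbb E\,u(0)u(z)=\int e_\xi(z)\,\Lambda(d\xi)$.

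**Theorem 4.2.** *Let $(X_t)$ be admissible and $d/2<s<2r$.*

*(i) If $|\hat f(k)|\le|k|^{-s}$ for $k\ne0$, then $\operatorname{var}\hat V(f)\le Ct^{2s}$.*

*(ii) Suppose that $\Xi_t$ converges in distribution to $\Xi$, as it always does along a subsequence. Let $\Lambda$ be the spectral measure of $G_\Xi1$. If $|k|^{2s}|\hat f(k)|^2-a(k/|k|)\to0$ for a continuous function $a$ on the unit sphere, then*

$$\lim_{t\to0}t^{-2s}\operatorname{var}\hat V(f)=\int_{\xi\ne0}a(\xi/|\xi|)\,|\xi|^{4r-2s}\,\Lambda(d\xi). \tag{12}$$

*The limit is finite, is positive if $a>0$, and depends on the kernel only through $r$.*

*Proof.* Let $u_t=G^t_{\Xi_t}1$, with spectral measure $\Lambda_t$. By Eq. (4) and Lemmas 3.2 and 3.3, $|u_t|_0^+$ is bounded in every $L^n(\mathbb P)$. By stationarity, so is

$$|A_tu_t|_0^-\le C\sum_j\langle j\rangle^{-d-\kappa}|u_t|_j^++Ct^\gamma h_{\Xi_t}^N.$$

Set $\Gamma_t=\sum_{k\ne0}\mathbb E|\hat\mu(k)|^2\delta_{tk}$. By Eq. (11), $\Gamma_t=\theta(\xi/t)^2|\xi|^{4r}\Lambda_t$ off the origin. The total mass of $\Lambda_t$ is bounded, so

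$$\int_{|\xi|\le\delta}|\xi|^{-2s}\,d\Gamma_t\le C\delta^{4r-2s}. \tag{13}$$

For $y\in\Xi_t\cap[0,1]^d$, test $1-A_tu_t$ with a bump of radius $q_{\Xi_t}(y)$. This bounds its atom at $y$ by $Cq_{\Xi_t}(y)^{d/2-r}(1+|A_tu_t|_0^-)$. By Eq. (3) and Hölder's inequality, the total variation of $A_tu_t$ on $[0,1]^d$ is bounded in $L^2(\mathbb P)$.

Choose a smooth $\phi$ supported in this cube with $|\hat\phi|\ge1$ on $B_1$. For every $\xi$,

$$\Gamma_t(\xi+B_1)\le\mathbb E|\langle A_tu_t,\phi e_{-\xi}\rangle|^2\le C.$$

Consequently

$$\int_{|\xi|\ge R}|\xi|^{-2s}\,d\Gamma_t\le CR^{d-2s}\qquad(R\ge1). \tag{14}$$

Eqs. (10), (13) and (14) prove (i).

For fixed $R$ and $z$, the map $Y\mapsto(G_{Y^R}1)(z)$ is bounded. It is continuous at simple configurations with no point on $\partial B_R$, as one sees by adding the points to $B_R^c$ one at a time with Eq. (8). The stationary process $\Xi$ is almost surely such a configuration.

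Put $u=G_\Xi1$. Letting first $t\to0$ and then $R\to\infty$, Eq. (7) and Lemma 3.3 give $\mathbb Eu_t(0)u_t(z)\to\mathbb Eu(0)u(z)$. The limit is continuous in $z$, so $\Lambda_t\to\Lambda$ weakly. Since $\theta(k)\to1$, Eqs. (13) and (14) now yield Eq. (12).

If $a>0$ and the limit were zero, $\Lambda$ would be concentrated at the origin. Then $u$ would be constant in space, hence zero, contradicting (a). □

We now turn to Example 2. Every square-integrable function $Z$ of $(\omega_j)$ has an orthogonal Hoeffding decomposition $Z=\sum_IZ_I$ over finite sets $I\subset\mathbb Z^d$. Here $Z_I$ depends only on $(\omega_j)_{j\in I}$ and has mean zero in each of these variables. Define

$$\mathcal Q(Z)=\sum_{I\ni0}\frac{\mathbb E|Z_I|^2}{|I|}.$$

Then $\mathcal Q^{1/2}$ is a seminorm that vanishes exactly when $Z$ does not depend on $\omega_0$, and

$$\operatorname{var}\mathbb E[Z\mid\omega_0]\le\mathcal Q(Z)\le\mathbb E|Z|^2. \tag{15}$$

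For the rest of this section, let $Y=\{j+E_j:j\ne0,\ \varepsilon_j=1\}$. Define

$$W=\varepsilon_0\frac{(G_Y1)(E_0)}{G_Y(E_0,E_0)},\qquad J_\xi=W\,(G_Ye_\xi)(E_0),$$

$$b_\ell=\mathbb E[We_{-\ell}(E_0)],\qquad \Sigma(\xi)=\mathcal Q(J_\xi),\qquad S(\xi)=|\xi|^{4r}\Sigma(\xi).$$

Since $\operatorname{dist}(E_0,Y)\ge1-\lambda$, the denominator is bounded below, and $W$ and $J_\xi$ have all moments. The quantities $b_\ell$, $\Sigma$ and $S$ depend only on $d$, $r$ and the law of $\omega_0$.

**Theorem 4.3.** *Consider the designs of Example 2, with $t=1/m$. The function $\Sigma$ is continuous, and*

$$c\langle\xi\rangle^{-4r}\le\Sigma(\xi)\le C\langle\xi\rangle^{-4r}\qquad(\xi\in\mathbb R^d) \tag{16}$$

*for some $c>0$. There are numbers $b_{\ell,m}$ with $\sup_\ell|b_{\ell,m}-b_\ell|\to0$ such that, for every $f\in L^2(\mathbb T^d)$,*

$$\operatorname{var}\hat V(f)=\sum_{\ell\ne0}|b_{\ell,m}|^2|\hat f(m\ell)|^2+(1+o(1))\,t^d\sum_{k\ne0}\theta(k)^2S(tk)\,|\hat f(k)|^2. \tag{17}$$

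*The numbers $b_{\ell,m}$ do not depend on $f$, and the term $o(1)$ tends to zero uniformly in $f$.*

*Proof.* We drop the conditioning and give the weights and Green functions the value zero when the design is empty. Restoring the conditioning multiplies Eq. (10) by $(1-(1-p)^{m^d})^{-1}\to1$, which is absorbed in Eq. (17).

*Step 1: reduction to one site.* Let $Y_m^+=t^{-1}(X_t+\mathbb Z^d)$. Let $Y_m$ be this set without the point of site $0$ and its periodic copies. For $\xi\in t\mathbb Z^d$, put

$$Z_m(\xi)=\int_{[0,m]^d}(G^t_{Y_m^+}1)\,e_\xi.$$

A cyclic shift of the sites multiplies $Z_m(\xi)$ by a number of modulus one. The norms of its Hoeffding components are therefore shift invariant, and

$$\operatorname{var}Z_m(\xi)=\sum_j\sum_{I\ni j}\frac{\mathbb E|Z_m(\xi)_I|^2}{|I|}=m^d\mathcal Q(Z_m(\xi)).$$

Let $W_m$ be $m^d$ times the weight of site $0$, or zero if that site is lost. On $\{Y_m\ne\emptyset\}$, Eqs. (8) and (11) give

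$$W_m=\varepsilon_0\frac{(G^t_{Y_m}1)(E_0)}{G^t_{Y_m}(E_0,E_0)}.$$

On this event put $J_{m,\xi}=W_m(G^t_{Y_m}e_\xi)(E_0)$, and otherwise put $J_{m,\xi}=-Z_m(\xi)$. By Eq. (8) and symmetry of the Green function, $Z_m(\xi)+J_{m,\xi}$ does not depend on $\omega_0$. Eq. (11) thus yields

$$\operatorname{var}\hat\mu(k)=t^d\theta(k)^2|tk|^{4r}\mathcal Q(J_{m,tk})\qquad(k\ne0). \tag{18}$$

*Step 2: convergence, uniformly in the frequency.* We show that $W_m\to W$ in every $L^n(\mathbb P)$, and that

$$\sup_{\xi\in\mathbb R^d}\langle\xi\rangle^{2r}\|J_\xi\|_{L^2(\mathbb P)}<\infty,\qquad \sup_{\xi\in t\mathbb Z^d}\langle\xi\rangle^{2r}\|J_{m,\xi}-J_\xi\|_{L^2(\mathbb P)}\to0. \tag{19}$$

The event $\{Y_m=\emptyset\}$ has probability $(1-p)^{m^d-1}$. On it the design has at most one point, so $|\hat\mu|\le1$. By Eq. (11) and the polynomial bound for $G^t$, both $W_m$ and $\langle\xi\rangle^{2r}|J_{m,\xi}|$ are $O(m^N)$ there. This event is therefore negligible. On its complement, $Y_m$ satisfies Eq. (4) uniformly in $m$.

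Consider periodic data $F_m,v_m$ and data $F,v$ on $\mathbb R^d$. Suppose that $\|F_m\|_-$, $\|F\|_-$, $\|v_m\|_+$ and $\|v\|_+$ are at most a fixed constant, and that $F_m=F$ and $v_m=v$ on $B_{m/3}$. Then

$$|G^t_{Y_m}(F_m+A_tv_m)-G_Y(F+Av)|_0^+\to0 \tag{20}$$

in every $L^n(\mathbb P)$, uniformly over such data. To see this, make four replacements:

- replace $A_t$ and $G^t$ by $A$ and $G$, using Lemma 3.3;
- replace $Y_m$ by $Y^{m/3}$, using Lemma 3.2(ii);
- replace the data, using Lemma 3.2(i);
- replace $Y^{m/3}$ by $Y$, using Eq. (7).

By Eq. (4), each error is bounded in $L^n(\mathbb P)$ by a constant times a negative power of $m$.

Applying Eq. (20) to $1$, $\delta_{E_0}$ and $e_\xi$ proves $W_m\to W$, and proves Eq. (19) for $|\xi|\le1$.

For $|\xi|\ge1$, take a smooth $\phi$ supported in $B_{(1-\lambda)/2}$ with $\phi(0)=1$. Put $v=\sum_{y\in Y}e_\xi(y)\phi(\cdot-y)$, and define $v_m$ in the same way from $Y_m$. Their $\mathcal U^+$ norms are bounded independently of $\xi$. Since $e_\xi-v$ vanishes on $Y$, property (b) and its periodic analogue give

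$$|\xi|^{2r}G_Ye_\xi=e_\xi-v+G_YAv, \tag{21}$$

$$\theta(\xi/t)|\xi|^{2r}G^t_{Y_m}e_\xi=e_\xi-v_m+G^t_{Y_m}A_tv_m.$$

Also $\theta(\xi/t)\to1$ uniformly for $|\xi|\ge1$. Hence Eq. (20) proves the rest of Eq. (19), and with it the upper bound in Eq. (16).

*Step 3: continuity and the lower bound.* The function $G_{Y^R}e_\xi$ depends only on the values of $e_\xi$ near $\overline{B_R}$, so it is continuous in $\xi$. The approximation in Eq. (7) is uniform in $\xi$. Therefore $\xi\mapsto J_\xi$ is continuous in $L^2(\mathbb P)$, and $\Sigma$ is continuous.

Suppose $\Sigma(\xi)=0$. Then $J_\xi$ does not depend on $\omega_0$. As $E_0$ has a density, for almost every $Y$ the function in Lemma 3.4 is constant on a subset of $\overline{B_{\lambda/2}}$ of positive measure. This ball lies in one component of $\mathbb R^d\setminus Y$. By analyticity the function is constant on that component, contradicting the lemma. Thus $\Sigma>0$ everywhere.

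It remains to consider $|\xi|\to\infty$. In Eq. (21), replace $G_Y$ by $G_{Y^R}$ and keep in $v$ only the sites $|j|\le R$. By Lemma 3.2,

$$|\xi|^{2r}J_\xi=We_\xi(E_0)+\sum_{0<|j|\le R}C_j\,e_\xi(j+E_j)+\mathcal E_{R,\xi}.$$

Here the variables $C_j\in L^2(\mathbb P)$ do not depend on $\xi$, and $\sup_\xi\|\mathcal E_{R,\xi}\|_{L^2(\mathbb P)}\to0$ as $R\to\infty$.

Condition on $\omega_0$ and let $|\xi|\to\infty$. By the Riemann–Lebesgue lemma in the variable $E_j$ and dominated convergence, the conditional expectation of each term of the sum tends to zero in $L^2(\mathbb P)$. Likewise $\mathbb E[We_\xi(E_0)]\to0$. Letting $R\to\infty$, Eq. (15) gives

$$\liminf_{|\xi|\to\infty}S(\xi)\ge\mathbb E\big(\mathbb E[W\mid\omega_0]^2\big)\ge(\mathbb EW)^2.$$

The weights sum to one, so $\mathbb EW_m=\mathbb P(X_t\ne\emptyset)$ and $\mathbb EW=1$. This completes the proof of Eq. (16).

*Step 4: conclusion.* By Eqs. (15), (16) and (19), $\mathcal Q(J_{m,tk})/\Sigma(tk)\to1$ uniformly in $k$.

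Cyclic invariance gives $\mathbb E\hat\mu(k)=0$ unless $k=m\ell$ with $\ell\in\mathbb Z^d$. In that case $\mathbb E\hat\mu(m\ell)=\mathbb E[W_me_{-\ell}(E_0)]$, which differs from $b_\ell$ by at most $\mathbb E|W_m-W|$. Inserting $\mathbb E|\hat\mu|^2=|\mathbb E\hat\mu|^2+\operatorname{var}\hat\mu$ and Eq. (18) in Eq. (10) proves Eq. (17). □

Both terms in Eq. (17) are nonnegative, so the formula gives lower as well as upper bounds. Put

$$\mathcal D(f)=\sum_{k\ne0}\frac{|\hat f(k)|^2}{\hat\psi(k)^2},$$

and let $\sigma_d$ be the surface measure of the unit sphere, with $\sigma_1=2$.

**Corollary 4.4.** *Consider the designs of Example 2.*

*(i) Every nonconstant $f\in L^2(\mathbb T^d)$ satisfies*
$$\liminf_{t\to0}t^{-4r-d}\operatorname{var}\hat V(f)\ge\Sigma(0)\mathcal D(f)>0.$$

*(ii) If $s>d/2$ and $|k|^s|\hat f(k)|\to1$, then*

$$\operatorname{var}\hat V(f)\sim\begin{cases}\displaystyle t^{2s}\Big(\sum_{\ell\ne0}\frac{|b_\ell|^2}{|\ell|^{2s}}+\int_{\mathbb R^d}\frac{S(\xi)}{|\xi|^{2s}}\,d\xi\Big),&s<2r+d/2,\\[3mm] \sigma_d\,\Sigma(0)\,t^{4r+d}\log(1/t),&s=2r+d/2,\\[1mm] \Sigma(0)\,\mathcal D(f)\,t^{4r+d},&s>2r+d/2.\end{cases}$$

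*If only $\hat f(k)=O(|k|^{-s})$, the same orders are upper bounds.*

*(iii) Let $f$ be the indicator of a set $D$ of positive volume and finite perimeter, with closure in $(0,1)^d$. Let $n$ be the normal on its reduced boundary $\partial^*D$. Then the second term in Eq. (17) is asymptotic to*

$$\frac{t^{d+1}}{4\pi^2}\int_{\partial^*D}\int_{\mathbb R}\frac{S(\varrho\,n(x))}{\varrho^2}\,d\varrho\,d\mathcal H^{d-1}(x).$$

*Proof.* The second term in Eq. (17) equals

$$(1+o(1))\,t^{4r+d}\sum_{k\ne0}\Sigma(tk)\frac{|\hat f(k)|^2}{\hat\psi(k)^2}. \tag{22}$$

Fatou's lemma gives (i).

In (ii), the lattice term is $t^{2s}\big(\sum_{\ell\ne0}|b_\ell|^2|\ell|^{-2s}+o(1)\big)$. If $s<2r+d/2$, the second term divided by $t^{2s}$ is asymptotically a Riemann sum for $\int S(\xi)|\xi|^{-2s}d\xi$. Eq. (16) controls this sum near zero and near infinity.

If $s=2r+d/2$, the summands in Eq. (22) are $\Sigma(tk)|k|^{-d}$ times a factor tending to one as $|k|\to\infty$. For each fixed $\delta>0$, those with $|k|>\delta/t$ have a bounded sum. Continuity of $\Sigma$ at zero then gives $\sigma_d\Sigma(0)\log(1/t)$. If $s>2r+d/2$, dominated convergence applies. The last assertion of (ii) follows because Eq. (10) is monotone in $|\hat f|$.

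For (iii), put $\Pi_t=t^{-1}\sum_{k\ne0}|\hat f(k)|^2\delta_{tk}$. The covariogram formula of Galerne (2011) gives

$$\int(1-\cos2\pi z\cdot\xi)\,\Pi_t(d\xi)=\frac{\|f(\cdot+tz)-f\|_2^2}{2t}\to\frac12\int_{\partial^*D}|z\cdot n|\,d\mathcal H^{d-1}.$$

The limit equals $\int(1-\cos2\pi z\cdot\xi)\,\Pi(d\xi)$, where $\Pi$ is the image of $(2\pi\varrho)^{-2}d\varrho\,d\mathcal H^{d-1}(x)$ under $(\varrho,x)\mapsto\varrho n(x)$.

By the convergence theorem for infinitely divisible laws (Sato, 1999, Theorem 8.7), $\Pi_t\to\Pi$ against bounded continuous functions vanishing near zero, and $\int_{|\xi|\le1}|\xi|^2d\Pi_t$ stays bounded. The function $S$ is bounded, continuous and $O(|\xi|^{4r})$, with $4r>2$. Hence $\int\theta(\xi/t)^2S\,d\Pi_t\to\int S\,d\Pi$, which is the assertion. □

## EXPLICIT RESULTS ON THE LINE

We evaluate the constants in one case and compare with the simulations of Soto (2025). No new simulations are reported.

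Let $d=r=p=1$, and let $E_0$ be uniform on $[-\lambda/2,\lambda/2]$. The constants do not depend on the kernel, so we may take $\theta\equiv1$. Between consecutive points $x_j=j+E_j$, the function $u$ of Proposition 4.1 equals $2\pi^2(x-x_j)(x_{j+1}-x)$. Thus $W=1+(E_1-E_{-1})/2$ and

$$Z_m(0)=\frac{\pi^2}{3}\sum_j(x_{j+1}-x_j)^3.$$

With $D_j=E_j^2-\lambda^2/12$, the last sum is a constant plus

$$\sum_j\big(6D_j-6E_jE_{j+1}+3D_jE_{j+1}-3E_jD_{j+1}\big).$$

For $m\ge3$ all these terms are orthogonal. Since $\mathbb EE_j^2=\lambda^2/12$ and $\mathbb ED_j^2=\lambda^4/180$, we obtain

$$b_\ell=\frac{\sin\pi\lambda\ell}{\pi\lambda\ell},\qquad \Sigma(0)=\lim_{m\to\infty}\frac{\operatorname{var}Z_m(0)}m=\frac{\pi^4\lambda^4}{20}\Big(1+\frac{\lambda^2}{54}\Big).$$

Soto's test functions are $f_a(x)=\pi(1-x^2)_+^a$. Give them a fixed period $T>2$ and rescale it to one. Bessel asymptotics show that

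$$|\hat f_a(k)|=C|k|^{-a-1}\Big(\Big|\cos\Big(\frac{2\pi|k|}T-\frac{\pi(a+1)}2\Big)\Big|+o(1)\Big).$$

Hence $\sum_{m\le k\le2m}|\hat f_a(k)|^2\ge cm^{-2a-1}$ for large $m$. By Theorem 4.3 and Corollary 4.4, the variance has exact order $t^{\min(2a+2,\,4r+1)}$ whenever the two exponents differ. This gives the following exponents.

| $a$ | 0.25 | 0.75 | 1.25 | 1.75 | 2.25 | 2.75 |
|---|---|---|---|---|---|---|
| $r=1$ | 2.5 | 3.5 | 4.5 | 5 | 5 | 5 |
| $r=2,3$ | 2.5 | 3.5 | 4.5 | 5.5 | 6.5 | 7.5 |

Eq. (2) gives the correct upper bound in six of these eighteen cases. Soto observed that the kernel with $r=1$ adapts up to about $a=1.75$ and fails beyond. With a fixed period, the asymptotic threshold is $a=3/2$. The small factor $\lambda^4$ in $\Sigma(0)$ may explain why the loss at $a=1.75$ is hard to see with few sections.

## CONCLUSIONS

For kernels satisfying Eq. (5) and the perturbed grids of Example 2, the upper bound $O(t^{2s})$ becomes an asymptotic formula for every square-integrable integrand. The range in which the variance has order $t^{2s}$ grows from $s\le r$ to $s<2r+d/2$, and it cannot be enlarged. Independent dropouts affect only the constants. For $s<2r$, the limiting constant is also identified for all locally convergent admissible designs.

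These results do not replace Eq. (2) for kernels known only to be norm equivalent to $H^r$, or for designs violating Eq. (3). Eq. (16) needs some nondegeneracy, since the second term of Eq. (17) is absent for an unperturbed grid. We have not determined which singular displacement laws satisfy it.
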